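# Sharp likelihood approximations for random graph models with local dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-scale estimation of random graph models with local dependence rests on replacing an intractable loglikelihood by that of a stochastic block model. For $K$ blocks of size $m$ and $n=Km$ nodes, the known uniform bound on the error is of order $nm^{7/2}\sqrt{\log K}\log n$. Three improvements are obtained. First, for models with transitive edge or geometrically weighted terms and bounded parameters, the loglikelihood is determined in closed form up to an error $O(Ke^{-cm})$, for every graph. Second, the best error attainable by block model approximations of these models is found up to constants. On one side of an explicit phase boundary it is $K\min\{m^2,\log K\log n\}$, attained by shifting the edge parameters, and on the other side it is $nm$. Third, under the general smoothness conditions of the earlier work, the optimal bound is shown to be $nm^2\log n$.

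## 1 Introduction

Random graph models with local dependence (Schweinberger and Handcock, 2015) divide a network into blocks and allow the edges inside each block to be dependent. They describe both communities and transitivity, but every block contributes an intractable normalizing constant to the likelihood. When the blocks are known, estimators have been analyzed by Schweinberger and Stewart (2020), Stewart (2024), and Fischer, Reinert and Xu (2025). When they are unknown, Schweinberger (2020) proved consistency of a restricted maximum likelihood estimator.

Babkin, Stewart, Long and Schweinberger (2020), henceforth BSLS, made estimation scalable by setting the dependence parameters to zero while searching for the blocks. This replaces the loglikelihood $\ell$ by the loglikelihood $\ell^0$ of a stochastic block model. Their main result is that, with probability at least $1-\epsilon$,

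$$
\max_{z\in\mathbb S}|\ell(\theta,z)-\ell^0(\theta,z)|<2c\sqrt{\log(2/\epsilon)+n\log K}\,\sqrt K\;m(\mathbb S)^2\,\|\mathcal A\|_\infty^2\log n. \tag{1}
$$

Here $\mathbb S$ is a set of block structures, $m(\mathbb S)$ is the largest block size in $\mathbb S$, and $\|\mathcal A\|_\infty$ is the largest true block size. Their Theorem 1 gives (1) for edge and transitive edge terms with compact parameter spaces, and their Theorem 2 gives it under two smoothness conditions. We know of no later improvement.

We determine the optimal form of (1) and introduce two more accurate approximations. For $K$ blocks of size $m$, the orders of the errors are as follows.

| Models | Approximation | Error | Result |
|---|---|---|---|
| smooth | $\ell^0$ | $nm^{7/2}\sqrt{\log K}\log n$ | BSLS |
| smooth | $\ell^0$ | $nm^2\log n$, optimal | Theorem 4 |
| Example 2, homogeneous region | shifted block model | $K\min\{m^2,\log K\log n\}$, optimal | Theorems 2, 3 |
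| Example 2, bipartite region | best block model | $nm$, optimal | Theorem 3 |
| Example 2, both regions | closed form | $Ke^{-cm}$ | Theorem 1 |

Example 2, defined below, includes the model in Theorem 1 of BSLS.

Among related results, Chatterjee and Diaconis (2013) found the leading term of the log normalizing constant for statistics that are continuous in the cut metric, and Magnanini (2026) treated edge-triangle models with blocks. Transitive edge counts lack this continuity, since one node can make almost all edges transitive. Pu et al. (2015) proposed a deterministic approximation based on a lower bound. The closest relative of Theorem 1 is the theorem of Erdős, Kleitman and Rothschild (1976) that almost all triangle-free graphs are bipartite. Tousinejad and Koponen (2026) study models that penalize each clique rather than forbid it. In our models the penalty per edge is bounded, so bipartite graphs compete with ordinary Bernoulli graphs.

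Section 2 describes the models, Section 3 states the results, and Section 4 draws consequences for two-step estimation. All proofs are in the supplement.

## 2 Models

We identify an undirected graph $y$ with its edge set, so $|y|$ is its number of edges. The subgraph induced by a node set $V$ is $y_V$. A block structure is a vector $z\in\{1,\dots,K\}^n$, where $2\le K\le n$. Its blocks $\mathcal A_1,\dots,\mathcal A_K$ have sizes $n_1,\dots,n_K$, the largest being $m(z)$. Empty blocks are left out of sums over blocks. The random graph $X$ is generated by $(\theta^\star,z^\star)$.

**Definition. Local dependence.** A model $p_{\theta,z}$ has local dependence if the subgraphs $X_{\mathcal A_1},\dots,X_{\mathcal A_K}$ and the individual between-block edge indicators are mutually independent.

Between blocks $k$ and $l$, edges have log odds $\theta_{k,l}$. We write $\ell(\theta,z)=\log p_{\theta,z}(x)$, with $x=X$ in probability statements.

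**Example 1. Stochastic block model.** Edges inside block $k$ are also independent, with a common log odds.

**Example 2. Geometrically weighted model.** For a graph $y$ on one block, let $d_i$ be the degree of $i$ and $t_{ij}$ the number of common neighbors of $i$ and $j$ in $y$. The probability of $y$ is proportional to

$$
\exp\Big(\alpha|y|+\tau\sum_{ij\in y}(1-\rho^{t_{ij}})+\delta\sum_i(1-\sigma^{d_i})\Big),
$$

where $\omega=(\alpha,\tau,\delta,\rho,\sigma)\in\mathbb R^3\times[0,1)^2$ and $0^0=1$. These are the edge term and the geometrically weighted edgewise shared partner and degree terms (Snijders et al., 2006; Hunter, 2007). The case $\rho=\delta=0$ is the model with edges and transitive edges. Each block has its own parameter $\omega_k$.

Put $\beta=\alpha+\tau$. On $v$ nodes the probability of $y$ equals $W(y)/Z_v$, where

$$
W(y)=e^{\beta|y|+D(y)},\qquad D(y)=-\tau\sum_{ij\in y}\rho^{t_{ij}}-\delta\sum_i\sigma^{d_i},\qquad Z_v=\sum_yW(y).
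$$

## 3 Likelihood-based inference

### 3.1 Approximate likelihood functions: motivation

The approximation $\ell^0$ gives within-block edges the log odds $\alpha$. In a dense Bernoulli graph, however, all edges have many shared partners, so $D$ is negligible and the effective log odds is $\beta$. If $\tau$ is very negative, a block does better by splitting into two sides and avoiding triangles. With

$$
a=\log(1+e^\alpha),\qquad b=\log(1+e^\beta),
$$

the total weights of these two scenarios are

$$
U_v=e^{b\binom v2},\qquad B_v=\frac12\sum_{j=0}^v\binom vj e^{aj(v-j)}.
$$

We call $\{a<2b\}$ the *homogeneous region*. It is described by

$$
1+e^\alpha<(1+e^{\alpha+\tau})^2
$$

and contains every parameter with $\tau\ge0$. Its complement is the *bipartite region*.

This suggests two approximations.

- The **closed form** $\tilde\ell$ replaces each $Z_{n_k}$ in $\ell$ by $U_{n_k}+B_{n_k}$. It can be evaluated in $O(n^2+\sum_kn_k^3)$ operations.
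- The **shifted block model** $\bar\ell$ is the loglikelihood of Example 1 with within-block log odds $\beta_k=\alpha_k+\tau_k$ and unchanged between-block parameters.

With the $k$th terms evaluated at $\omega_k$,

$$
\ell-\tilde\ell=-\sum_k\log\frac{Z_{n_k}}{U_{n_k}+B_{n_k}},\qquad
\ell-\bar\ell=\sum_k\Big(D(x_{\mathcal A_k})-\log\frac{Z_{n_k}}{U_{n_k}}\Big). \tag{2}
$$

### 3.2 Approximate likelihood functions: theoretical results

We treat Example 2 first and general models afterwards. Let $\Omega$ be any compact subset of $\mathbb R^3\times[0,1)^2$ and $\Omega_0$ any compact subset of the homogeneous region. Constants $c,C>0$ depend only on the parameter sets and may change from line to line.

**Theorem 1.** *For all $\omega\in\Omega$ and $v\ge1$,*

$$
|\log Z_v-\log(U_v+B_v)|\le Ce^{-cv}.
$$

*Hence, in Example 2 with all $\omega_k\in\Omega$ and arbitrary between-block parameters, every graph $x$ and every block structure $z$ satisfy*

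$$
|\ell(\theta,z)-\tilde\ell(\theta,z)|\le C\sum_ke^{-cn_k}.
$$

No upper bound on block sizes is needed, and the result is uniform across the phase boundary. The error is always $O(K)$. It tends to zero when all blocks exceed a sufficiently large multiple of $\log n$.

The exponential order cannot be improved. Let $Y$ be a Bernoulli graph with edge probability $p=e^\beta/(1+e^\beta)$, so that $Z_v/U_v=\mathbb Ee^{D(Y)}$. If $\tau>0$ and $\delta\ge0$, the event that a fixed pair is an edge in no triangle gives $Z_v/U_v\le1-(1-e^{-\tau})p(1-p^2)^{v-2}$.

The next result concerns $\bar\ell$, to which block model algorithms apply directly. The difficulty is that $z$ may be chosen after seeing $X$, so as to create many edges with few shared partners.

**Theorem 2.** *Consider Example 2 with all $\omega_k^\star\in\Omega_0$. Each of the following holds with probability at least $1-1/n$, simultaneously for all $z\in\{1,\dots,K\}^n$ and all $\theta$ with $\omega_1,\dots,\omega_K\in\Omega_0$.*

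*(a) If the true between-block log odds lie in a fixed compact set, then*

$$
|\ell(\theta,z)-\bar\ell(\theta,z)|\le C\sum_k\min\Big\{n_k^2,\ \log n\,\log\frac{en}{n_k}\Big\}\le C'\min\{K(\log n)^2,\ n\log n\}.
$$

*(b) If they are arbitrary, then $|\ell(\theta,z)-\bar\ell(\theta,z)|\le C(n\log n+E_B)$, where $E_B$ is the number of edges of $X$ between true blocks.*

Part (b) gives $O(n\log n)$ with high probability when between-block probabilities are $O(1/n)$, as in simulation studies II and IV of BSLS.

To state optimality, call $f$ *pairwise* if $f(z)=\sum_{i<j}f_{ij}(z_i,z_j)$, where the functions $f_{ij}$ are arbitrary and may depend on $X$. This covers the loglikelihood of every stochastic block model, degree-corrected or not, at any parameter value that is fixed or chosen from the data. Define

$$
\operatorname{err}(f)=\max_{z\in\mathbb S}|\ell(\theta^\star,z)-f(z)|,\qquad \operatorname{err}^\star=\inf_{f\text{ pairwise}}\operatorname{err}(f).
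$$

In $\operatorname{err}(\bar\ell)$ and $\operatorname{err}(\ell^0)$, the approximations are evaluated at $\theta^\star$.

**Theorem 3.** *Let $n=Km$, and let $\mathbb S\ni z^\star$ be the set of all block structures with $K$ blocks of size $m$. Consider Example 2 with a common fixed $\omega$ having $\tau\ne0$, and with between-block log odds in a fixed compact set. There are constants $K_0,m_0$ such that, for $K\ge K_0$ and $m\ge m_0$, the following hold with probability at least $1-3/n$.*

*(a) If $a<2b$, then*

$$
\operatorname{err}^\star\asymp\operatorname{err}(\bar\ell)\asymp K\min\{m^2,\log K\log n\},\qquad \operatorname{err}(\ell^0)\asymp nm.
$$

*(b) If $a\ge2b$, then $\operatorname{err}^\star\asymp\operatorname{err}(\bar\ell)\asymp\operatorname{err}(\ell^0)\asymp nm$.*

So both the rate and the parameter region in Theorem 2(a) are sharp, and $\ell^0$ does not reach that rate when $m\gg\log n$.

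We turn to the general setting of BSLS. The model has local dependence and exponential-family form, with natural parameter $\eta(\theta,z)$ and statistic $s(x)$. The parameter $\theta=(\theta_1,\theta_2)$ consists of edge parameters $\theta_1$ and further within-block parameters $\theta_2$. The value $(\theta_1,0)$ is admissible and defines $\ell^0$. The subvectors $\theta_{k,l}$ range over compact sets. Their conditions require a constant $c_0$ such that, for all arguments:

- **[C.1]** $|\langle\eta(\theta,z),s(x)-s(x')\rangle|\le c_0\,|x\triangle x'|\,m(z)\log n$.
- **[C.2]** $|\langle\eta_{k,l}(\theta',z)-\eta_{k,l}(\theta'',z),\mathbb E_{\theta,z}s_{k,l}(X)\rangle|\le c_0\|\theta'_{k,l}-\theta''_{k,l}\|\,m(z)^2\log n$.

**Theorem 4.** *Under [C.1] alone, all $x$, $\theta$ and $z$ satisfy*

$$
|\ell(\theta,z)-\ell^0(\theta,z)|\le c_0\,n\,m(z)^2\log n.
$$

*Conversely, let $K\ge2$, let $m$ exceed an absolute constant, and let $\mathbb S$ be as in Theorem 3. Some model satisfying [C.1] and [C.2] with an absolute $c_0$ has $\operatorname{err}(\ell^0)\ge nm^2\log n/20$ with probability at least $1-e^{-cnm}$.*

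Since $K\|\mathcal A\|_\infty\ge n$, this improves (1) by a factor of order at least $\|\mathcal A\|_\infty^{3/2}\sqrt{\log K}$, under fewer assumptions.

**Explicit constants and size-dependent parameters.** The constants in Theorem 1 come from the regularity lemma and have no numerical value in practice. If $\tau,\delta\ge0$, then $D\le0$, and Jensen's inequality gives a bound that needs no compactness:

$$
0\le\log\frac{U_v}{Z_v}\le-\mathbb ED(Y)=\tau\binom v2p\big(1-(1-\rho)p^2\big)^{v-2}+\delta v\big(1-(1-\sigma)p\big)^{v-1}. \tag{3}
$$

For the blocks simulated by BSLS with $v=100$, $\alpha=-1.5$, $\tau=0.5$ and $\rho=\delta=0$, the right side is below $0.43$. For fixed $\rho$ and $\sigma$, it decays faster than any power of $v$ if $\tau,\delta=O(\log v)$ and $p\ge v^{-\kappa}$ with $\kappa<1/2$.

## 4 Two-step estimation approach

Step 1 of BSLS treats the block memberships as independent draws from a distribution $\pi$. It approximates the observed-data likelihood $\mathcal L=\sum_zp_{\theta,z}(X)p_\pi(z)$ by that of a block model. Let $\bar{\mathcal L}$ be the observed-data likelihood of the shifted block model.

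**Corollary 1.** *Consider Example 2 with all $\omega_k\in\Omega_0$ and arbitrary between-block parameters. Given $z$, its total variation distance from the shifted block model is at most $C\sum_ke^{-cn_k}$. With random memberships, at the data-generating $(\theta,\pi)$, both $\mathbb E|\bar{\mathcal L}/\mathcal L-1|$ and the expected total variation distance between the two posteriors of $z$ are at most $C\sum_{k=1}^Ke^{-cn\pi_k}$.*

Suppose all blocks exceed a large multiple of $\log n$. Then the block model in Step 1 is asymptotically correctly specified, with within-block log odds $\alpha_k+\tau_k$. For Step 2 the corollary is a warning. Parameters in $\Omega_0$ with the same sums $\alpha_k+\tau_k$ are asymptotically indistinguishable, so a bounded transitivity parameter cannot be estimated consistently over this region. This agrees with the simulations of BSLS, in which smaller blocks gave better estimates.

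## 5 Discussion

With bounded parameters, geometrically weighted models have an essentially explicit likelihood, and an explicit curve determines how well a block model can approximate it. Two questions remain open. One is to extend Theorems 1–3 to within-block parameters that grow with the block size, for which we have only (3) and Theorem 4. The other is to include dyadwise shared partner terms, which may create further phases.

## Supplement: Proofs of theoretical results

We first establish six lemmas and three propositions, and then deduce the theorems.

Let $L\ge1$ bound $|\alpha|,|\beta|,|\tau|,|\delta|$, and also the between-block log odds when these are assumed bounded. Let $r\in(0,1)$ bound $\rho$ and $\sigma$. Put $p_0=1/(1+e^L)$ and $b_0=\log(1+e^{-L})$, so that $a,b\ge b_0$. Write $T_v=U_v+B_v$.

For $0<\xi\le1/2$, let $\phi(\xi)=-\xi\log\xi-(1-\xi)\log(1-\xi)+L\xi$. The subsets $J$ of a set with at most $w$ elements satisfy

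$$
\sum_{|J|\le\xi w}e^{L|J|}\le e^{\phi(\xi)w}. \tag{4}
$$

We use Chernoff's bound $\mathbb P(S\le\mathbb ES/2)\le e^{-\mathbb ES/8}$ for sums $S$ of independent indicators.

For constants $\gamma,\epsilon\in(0,1/2)$ and graphs on $v$ nodes, we use the following terms.

- A pair $ij$, whether or not an edge, is *light* if $t_{ij}\le\gamma v$.
- $\mu(y)$ is the largest number of disjoint light pairs.
- $\mathcal F$ is the set of graphs with at most $\epsilon v^2$ light edges.
- $\mathcal G$ is the set of graphs that become bipartite after deleting at most $\epsilon v^2$ edges.

Put $\zeta=Lv^2r^{\gamma v}$, and write $W(\mathcal H)=\sum_{y\in\mathcal H}W(y)$. In Lemmas 2–6, $v$ is sufficiently large and constants may depend on $\epsilon$ and $\gamma$.

**Lemma 1.** *Let $G$ be a graph on $v$ nodes with $N$ edges that lie in no triangle. Then $\Sigma=v^2-2|G|-2N\ge0$. If $N>0$, then $G$ becomes bipartite after deleting at most $v\Sigma/N$ nodes.*

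The inequality $\Sigma\ge0$ follows from the localized Turán theorem of Bradač (2022) and Malec and Tompkins (2023). Füredi and Maleki (2017) and Gruslys and Letzter (2018) obtained finer extremal results. We give a direct proof that includes the stability assertion.

*Proof.* Call the $N$ edges *bare*, and let $u_i$ count the bare edges at $i$. If $ij$ is bare, then $d_i+d_j\le v$, so $v-d_i-u_j\ge0$. Hence

$$
\frac{v-d_i}{u_i}+\frac{v-d_j}{u_j}\ge\frac{u_j}{u_i}+\frac{u_i}{u_j}+\frac{(v-d_i-u_j)+(v-d_j-u_i)}v\ge2+\frac{v-u_i-u_j}v .
$$

Summed over bare edges, the left side is at most $\sum_i(v-d_i)=v^2-2|G|$. Thus $v\Sigma\ge\sum_{ij\text{ bare}}(v-u_i-u_j)\ge0$.

If $N>0$, some bare edge $ij$ has $v-u_i-u_j\le v\Sigma/N$. The nodes joined to $i$ by bare edges form an independent set, as do those joined to $j$ by bare edges. The two sets are disjoint. Delete all other nodes. ∎

**Lemma 2.** *For each $\xi\in(0,1/2)$ there are $\gamma_0>0$ and a family of $e^{O(v)}$ graphs, called templates, with the following property. For $\gamma\le\gamma_0$ and every graph $y$, there are a template $G$ and a set $J\subseteq y$ with $|J|\le\xi v^2$ such that $y\setminus J\subseteq G$, and no light edge of $y$ outside $J$ lies in a triangle of $G$.*

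*Proof.* We follow the counting method of Erdős, Frankl and Rödl (1986). Color the edges of $y$ light or not light, and put $\eta=\xi/7$. The colored regularity lemma (Komlós and Simonovits, 1996) partitions the nodes into $k$ parts whose sizes differ by at most one, where $1/\eta\le k\le M(\eta)$. All but $\eta k^2$ pairs of parts are $\eta$-regular in both colors.

Let $J$ consist of the edges inside parts, the edges in irregular pairs, and the edges whose color has density below $2\eta$ in their pair. Then $|J|\le(1+4+2)\eta v^2=\xi v^2$. Let $G$ join two parts completely whenever an edge of $y\setminus J$ joins them. There are $e^{O(v)}$ possible graphs $G$.

Suppose a light edge outside $J$ lies in a triangle of $G$. Then there are three parts such that each of their pairs is $\eta$-regular with density at least $2\eta$ in some color, and for one pair this color is light. By the triangle counting lemma, $y$ has at least $(1-2\eta)\eta^3\lfloor v/M\rfloor^3$ triangles containing a light edge. By the definition of lightness it has at most $\gamma v^3$. This is impossible for small $\gamma$. ∎

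**Lemma 3.** *Suppose $Y$ has independent edges with probabilities at least $p_0$, and $\gamma\le p_0^2/4$. With $c_1=p_0^2/128$, we have $\mathbb P(\mu(Y)\ge s)\le e^{-c_1sv}$ for all integers $s\ge1$.*

*Proof.* We may assume $s\le v/2$. Fix $s'=\lceil s/4\rceil\le v/4$ disjoint pairs. As $ij$ ranges over these pairs and $h$ over the other nodes, the indicators $Y_{ih}Y_{jh}$ are independent. Their sum has mean at least $s'vp_0^2/2$, and it is at most $s'vp_0^2/4$ if all the pairs are light. Chernoff's bound and a union bound give $v^{2s'}e^{-s'vp_0^2/16}\le e^{-c_1sv}$. ∎

**Lemma 4.** *For every $\epsilon$ and all sufficiently small $\gamma$, we have $W((\mathcal F\cup\mathcal G)^c)\le e^{-cv^2}T_v$. If $a\le3b/2$, then also $W(\mathcal F^c)\le e^{-cv^2}T_v$.*

*Proof.* Apply Lemma 2 with $\xi\le\epsilon/2$ so small that $\phi(\xi)\le b_0\epsilon^2/16$. An edge contributes $\beta-\tau\rho^{t_{ij}}$ to $\log W$. This lies between $\alpha$ and $\beta$, and it is at most $\beta+Lr^{\gamma v}$ unless the edge is light.

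Put $a'=\max(a,b)$, and let $N,\Sigma$ be the quantities of Lemma 1 for a template $G$. Summing over $J$ and over subsets of $G$, the graphs with template $G$ have total weight at most

$$
\exp\big(a'N+b(|G|-N)+\phi(\xi)v^2+Lv+\zeta\big).
$$

Now

$$
a'N+b(|G|-N)=\tfrac12bv^2-\tfrac12b\Sigma+(a'-2b)N.
$$

Since $N\le|G|$ and $\Sigma\ge0$, we have $N\le v^2/4$. Also $\log T_v\ge bv^2/2+(a'-2b)_+v^2/4-Cv$. The total weight is therefore at most

$$
T_v\exp\big(-\tfrac12b\Sigma-(2b-a')_+N+\tfrac1{16}b_0\epsilon^2v^2+Cv\big). \tag{5}
$$

The template of a graph outside $\mathcal F$ has $N\ge\epsilon v^2/2$. If $a\le3b/2$, this gives $(2b-a')N\ge b_0\epsilon v^2/4$.

If the graph is outside both $\mathcal F$ and $\mathcal G$, its template cannot be made bipartite by deleting $\epsilon v^2/2$ edges. Lemma 1 then gives $v^2\Sigma/N\ge\epsilon v^2/2$, so $\Sigma\ge\epsilon^2v^2/4$.

In either case (5) is at most $T_v\exp(-b_0\epsilon^2v^2/16+Cv)$. Sum over the $e^{O(v)}$ templates. ∎

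Let $\chi(y)$ count the unordered bipartitions $\{A,A^c\}$ of the nodes into two independent sets, one of which may be empty. Define

$$
W_1(y)=e^{\beta|y|},\qquad W_2(y)=\chi(y)e^{\alpha|y|}.
$$

Their total masses are $U_v$ and $B_v$.

**Lemma 5.** *There are $\epsilon_1,\gamma_1>0$ such that, for $\epsilon\le\epsilon_1$ and $\gamma\le\gamma_1$,*

$$
\sum_y|W(y)1_{\mathcal F}(y)-W_1(y)|\le Ce^{-cv}U_v.
$$

*Proof.* The left side is $U_v\,\mathbb E|e^{D(Y)}1_{\mathcal F}(Y)-1|$, where $Y$ is the Bernoulli graph with log odds $\beta$. Set

$$
\kappa=\frac{c_1}{8L},\qquad c_2=\frac{p_0\kappa^2}{32},\qquad\gamma_1=\frac{p_0\min(p_0,\kappa)}4,\qquad\epsilon_1=\frac{c_2}{2L}.
$$

Let $\mathcal H$ be the event that some node has more than $\kappa v$ light edges. The other endpoints of $u=\lceil\kappa v\rceil$ such edges span at most $u\gamma v/2\le p_0\binom u2/2$ edges. Hence

$$
\mathbb P(\mathcal H)\le2^ve^{-p_0\binom u2/8}\le e^{-c_2v^2}.
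$$

On $\mathcal F$ we have $|D|\le c_2v^2/2+Lv+\zeta$.

Every light pair meets the $2\mu$ nodes of a largest family of disjoint light pairs. So off $\mathcal H$ there are at most $2\mu\kappa v$ light edges. A node of degree at most $\gamma v$ forms a light pair with every other node. There are thus no such nodes if $\mu=0$, and at most $2\mu+1\le3\mu$ otherwise. Off $\mathcal H$, it follows that

$$
|D|\le(2L\kappa v+3L)\mu+\zeta\le c_1\mu v/2+\zeta.
$$

In particular, $\mu=0$ implies $Y\in\mathcal F$ and $|D|\le\zeta$. By Lemma 3,

$$
\mathbb E|e^D1_{\mathcal F}-1|\le(e^\zeta-1)+e^{-c_1v}+e^\zeta\sum_{s\ge1}e^{-c_1sv/2}+e^{-c_2v^2/2+Lv+\zeta}\le Ce^{-cv}.\qquad∎
$$

**Lemma 6.** *There is $\epsilon_2>0$ such that, for $\epsilon\le\epsilon_2$ and $a>3b/2$,*

$$
\sum_y|W(y)1_{\mathcal G}(y)-W_2(y)|\le Ce^{-cv}B_v.
$$

*Proof.* The function $\log(1+e^x)$ is increasing and 1-Lipschitz, so $-\tau\ge a-b\ge b_0/2$. Put $\lambda=(1-r)b_0/2$. Every edge contributes at most $\alpha$ to $\log W$, and at most $\alpha-\lambda$ if it lies in a triangle.

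Call a bipartition *balanced* if both sides have at least $v/3$ nodes. Its weight is $w_A=e^{a|A||A^c|}$, and these weights sum to $B_v\ge e^{a\lfloor v^2/4\rfloor}$. Hence

$$
\sum_{\text{unbalanced}}w_A\le2^ve^{2av^2/9}\le e^{-b_0v^2/36+Cv}B_v. \tag{6}
$$

Given a bipartition, let $Y$ contain each crossing pair independently with log odds $\alpha$, and put $\Gamma=L\sum_ir^{d_i(Y)}$. Suppose the bipartition is balanced. The degrees on one side are independent, and $\mathbb Er^{d_i}\le(1-p_0(1-r))^{v/3}$. Apply Cauchy–Schwarz to the two sides and use $e^{4Lx}\le1+e^{4L}x$ on $[0,1]$. This gives

$$
\mathbb Ee^{2\Gamma}\le1+Ce^{-cv}. \tag{7}
$$

*Bipartite graphs.* Share the weight of each such graph equally among its $\chi$ bipartitions. These graphs then contribute at most

$$
\sum_{\{A,A^c\}}w_A\,\mathbb E\left|\frac{e^{-\delta\sum_i\sigma^{d_i(Y)}}}{\chi(Y)}-1\right|\le\sum_{\{A,A^c\}}w_A\big(\mathbb Ee^\Gamma-1+\mathbb P(\chi(Y)>1)\big).
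$$

For a balanced bipartition, $\chi(Y)=1$ if every two nodes on the same side have a common neighbor. This fails with probability at most $v^2(1-p_0^2)^{v/3}$. By (6), (7) and $\Gamma\le Lv$, the contribution is at most $Ce^{-cv}B_v$.

*Other graphs in $\mathcal G$.* We distinguish a node of high degree from a matching, as is usual in counting clique-free graphs (e.g., Balogh et al., 2016). Choose a maximum cut of $y$, and let $J$ be the set of edges inside its sides. Then $1\le|J|\le\epsilon v^2$. If $\phi(\epsilon)\le b_0/72$, unbalanced cuts contribute at most $e^{-cv^2}B_v$, by (4) and (6).

Fix a balanced cut and $J$. Let $\Lambda$ count the edges of $Y$ that lie in triangles of $Y\cup J$. Let $\mathcal M$ be the event that each node has at least as many neighbors in $Y$ as in $J$. This holds whenever the cut is maximum. By Cauchy–Schwarz and (7), the graphs in question have weight at most

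$$
w_Ae^{L|J|}\,\mathbb E\big[e^{\Gamma-\lambda\Lambda}1_{\mathcal M}\big]\le2w_Ae^{L|J|}\big(\mathbb E[e^{-2\lambda\Lambda}1_{\mathcal M}]\big)^{1/2}. \tag{8}
$$

Put $c_3=p_0^2(1-e^{-2\lambda})/2$. An indicator $I$ with mean at least $p_0^2$ has $\mathbb Ee^{-2\lambda I}\le e^{-2c_3}$. Choose $\kappa'\in(0,1/2)$ with $\phi(\kappa')\le c_3/24$.

*Case 1: some node $i$ has degree above $\kappa'v$ in $J$.* Condition on the edges of $Y$ at $i$. On $\mathcal M$, node $i$ has more than $\kappa'v$ neighbors on each side. The pairs between these two neighborhoods are unaffected by the conditioning, and each edge among them counts toward $\Lambda$. So the square root in (8) is at most $e^{-c_3\kappa'^2v^2}$. If $\phi(\epsilon)\le c_3\kappa'^2/2$, then by (4) the sum over these $J$ is at most $2w_Ae^{-c_3\kappa'^2v^2/2}$.

*Case 2: all degrees in $J$ are at most $\kappa'v$.* Take a maximum matching of $J$, of size $s\ge1$. At least $s/2$ of its edges lie on one side. For these edges $ij$ and nodes $h$ on the other side, the indicators $Y_{ih}Y_{jh}$ involve disjoint sets of pairs. There are at least $sv/6$ of them, and their sum is at most $\Lambda$. So the square root in (8) is at most $e^{-c_3sv/6}$.

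The set $J$ is determined by the $2s$ matched nodes and their neighborhoods in $J$. By (4), the sum over these $J$ is at most

$$
2w_A\sum_{s\ge1}\big(ve^{\phi(\kappa')v}\big)^{2s}e^{-c_3sv/6}\le2w_A\sum_{s\ge1}\big(v^2e^{-c_3v/12}\big)^s\le Ce^{-cv}w_A.
$$

Summing over cuts finishes the proof. ∎

**Proposition 1.** *Uniformly over $\Omega$ and $v\ge1$,*

$$
\sum_y|W(y)-W_1(y)-W_2(y)|\le Ce^{-cv}T_v.
$$

*On $\Omega_0$, we have $|\log(Z_v/U_v)|\le Ce^{-cv}$, and $W/Z_v$ is within total variation distance $Ce^{-cv}$ of $W_1/U_v$. If $a\ge2b$, it is within distance $Ce^{-cv}$ of $W_2/B_v$.*

*Proof.* Bounded values of $v$ are covered by compactness. Take $\epsilon=\min(\epsilon_1,\epsilon_2,p_0/20)$, and then $\gamma\le\gamma_1$ small enough for Lemma 4.

If $a\le3b/2$, then $B_v\le2^ve^{3bv^2/8}\le Ce^{-cv}U_v$, and Lemmas 4 and 5 give the first claim. Otherwise write

$$
W=W1_{\mathcal F}+W1_{\mathcal G}-W1_{\mathcal F\cap\mathcal G}+W1_{(\mathcal F\cup\mathcal G)^c}.
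$$

Lemmas 4–6 handle all terms but the third. A graph in $\mathcal G$ has $\lceil v/2\rceil$ nodes spanning at most $\epsilon v^2$ edges, so Chernoff's bound gives $W_1(\mathcal G)\le2^ve^{-cv^2}U_v$. By Lemma 5, $W(\mathcal F\cap\mathcal G)\le W_1(\mathcal G)+Ce^{-cv}U_v$. This proves the first claim.

On $\Omega_0$, we have $B_v/U_v\le2^ve^{-(2b-a)v^2/4+bv/2}\le Ce^{-cv}$. If $a\ge2b$, then $U_v/B_v\le e^{b\binom v2-a\lfloor v^2/4\rfloor}\le e^{-b(v-1)/2}$. The remaining claims follow by normalization. ∎

**Proposition 2.** *Suppose all $\omega_k^\star\in\Omega_0$, and let $\mathbb Q$ be the shifted block model at $(\theta^\star,z^\star)$. There is a constant $\nu>0$ such that, for every node set $V$ and every event $\mathcal H$ determined by $X_V$,*

$$
\mathbb P(\mathcal H)\le C^{|V|}\,\mathbb Q(\mathcal H)^\nu.
$$

*Proof.* The density of a block with respect to its law under $\mathbb Q$ is $F=e^DU_v/Z_v$. Replace $\omega$ by

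$$
\omega'=(\alpha-\eta\tau,\ (1+\eta)\tau,\ (1+\eta)\delta,\ \rho,\ \sigma).
$$

This preserves $\beta$ and multiplies $D$ by $1+\eta$. For a small $\eta>0$, the image of $\Omega_0$ is again a compact subset of the homogeneous region. Proposition 1 gives, for all $v$,

$$
\mathbb E_{\mathbb Q}F^{1+\eta}=\Big(\frac{U_v}{Z_v(\omega)}\Big)^{1+\eta}\frac{Z_v(\omega')}{U_v}\le C.
$$

Under $\mathbb Q$ the block densities are independent with mean one, and at most $|V|$ blocks meet $V$. Integrate out the others and apply Hölder's inequality, with $\nu=\eta/(1+\eta)$. ∎

In the setting of Theorem 3, a *switch* is a family of disjoint node sets $R,S_1^\pm,S_2^\pm,S_3^\pm$ with $|S_l^+|=|S_l^-|$ and $|R|+\sum_l|S_l^+|=m$. For $\varsigma\in\{\pm1\}^3$, put $V(\varsigma)=R\cup S_1^{\varsigma_1}\cup S_2^{\varsigma_2}\cup S_3^{\varsigma_3}$. The *contrast* of the switch is

$$
\Delta=\sum_\varsigma\varsigma_1\varsigma_2\varsigma_3\,D(X_{V(\varsigma)}).
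$$

**Proposition 3.** *If $g\le K/4$ node-disjoint switches have contrasts $\Delta_1,\dots,\Delta_g$, then $\operatorname{err}^\star\ge\frac18\sum_j|\Delta_j|$.*

*Proof.* Give each switch four block labels. The first block is $V(\varsigma)$. The other three are $S_1^{-\varsigma_1}$, $S_2^{-\varsigma_2}$ and $S_3^{-\varsigma_3}$, each completed to size $m$ by fixed nodes outside all switches. Place the remaining nodes in fixed blocks. Every choice of the $3g$ signs then defines some $z\in\mathbb S$.

Consider two laws on the signs, both independent across switches. Under the first, the signs of switch $j$ are uniform subject to $\varsigma_1\varsigma_2\varsigma_3=\operatorname{sign}\Delta_j$, where $\operatorname{sign}0=1$. Under the second, the product has the opposite sign. As in Bernstein's classical example, the signs are uniform and pairwise independent under both laws.

The label of a node depends on at most one sign. So every pairwise function, including $\bar\ell$, has the same mean under the two laws. The same holds for $D$ of any block other than the blocks $V(\varsigma)$. The normalizing constants do not vary on $\mathbb S$. By (2), the two means of $\ell-f$ differ by $\sum_j|\Delta_j|/4$ for every pairwise $f$. This difference is at most $2\operatorname{err}(f)$. ∎

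**Proof of Theorem 1.** Proposition 1 gives $|Z_v/T_v-1|\le Ce^{-cv}$. Take logarithms for large $v$, use compactness for bounded $v$, and apply (2). ∎

**Proof of Theorem 2.** (a) Take $\gamma=p_0^2/4$. We construct two events of high probability.

*Independent sets.* By Proposition 2, $X$ has an independent set of size $u$ with probability at most $(Cn)^u(1-p_0)^{\nu\binom u2}$. This is at most $n^{-2}$ for $u=\lceil C_1\log n\rceil$ with $C_1$ large.

The Caro–Wei inequality states that the independence number of a graph is at least $\sum_j1/(1+d_j)$ (see Alon and Spencer, 2016). We have $r^d\le C/(1+d)$. Moreover, for an edge $ij$, the count $t_{ij}$ is the degree of $j$ in the subgraph induced by the neighbors of $i$. So when the independence number is below $u$, every induced subgraph $y=X_V$ satisfies

$$
\sum_jr^{d_j}\le C\log n,\qquad\max_i\sum_{j:\,ij\in y}r^{t_{ij}}\le C\log n. \tag{9}
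$$

*Light pairs.* Let $v_1=\max(v_0,3\log n)$, where Lemma 3 holds for $v\ge v_0$. Let $s_v=\lceil C_2\log(en/v)\rceil$ with $C_2$ large. For $v\ge v_1$, Lemma 3 and Proposition 2 give

$$
\mathbb P\big(\mu(X_V)\ge s_v\text{ for some }V\text{ of size }v\big)\le(Cen/v)^ve^{-\nu c_1s_vv}\le e^{-v}.
$$

The total failure probability is at most $n^{-2}+2n^{-3}\le1/n$.

*Conclusion.* Let $|V|=v\ge v_1$. Some $2s_v$ nodes cover all light edges of $X_V$, and the other edges contribute at most $\zeta\le C$ to $|D|$. By (9),

$$
|D(X_V)|\le C\log n\,\log(en/v)
$$

for all $\omega\in\Omega_0$. We always have $|D(X_V)|\le Lv^2$, and for $v<v_1$ this implies the displayed bound as well. Now apply (2) and $|\log(Z_v/U_v)|\le C$. For the last inequality in (a), each minimum is at most $(\log en)^2$ and at most $n_k\log(en)$.

(b) The law of the true within-block subgraphs does not involve the between-block parameters. So, with probability at least $1-n^{-2}$, (9) holds for all $V$ contained in a true block.

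Given $z$, apply (9) to each intersection of a block of $z$ with a true block. Enlarging a node set only increases shared partner counts. The edges inside these intersections therefore contribute at most $Cn\log n$ to (2). The other edges contribute at most $LE_B$. The degree terms and normalizing constants contribute $O(n)$. ∎

**Proof of Theorem 3.** All within-block log probabilities are $O(m^2)$, so $\operatorname{err}(\ell^0)$ and $\operatorname{err}(\bar\ell)$ are $O(nm)$. Together with Theorem 2, this gives all the upper bounds.

We use the following observation twice. Suppose $g\ge K/8$ independent events each fail with probability at most $Ce^{-cm}$. For fixed $\eta>0$ and large $m_0$, the probability that more than $\eta g$ of them fail is at most

$$
2^g(Ce^{-cm})^{\eta g}\le e^{-c'n}\le1/n. \tag{10}
$$

*Part (a): lower bound for $\ell^0$.* At $z^\star$, a block with subgraph $y$ contributes

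$$
\tau|y|-(b-a)\binom m2+D(y)-\log(Z_m/U_m)
$$

to $\ell-\ell^0$. The number $\tau p-(b-a)$ is the Kullback–Leibler divergence between the Bernoulli laws with log odds $\beta$ and $\alpha$, so it is positive. By Proposition 1, Lemma 3 and Hoeffding's inequality, the contribution is at least $cm^2$ with probability at least $1-Ce^{-cm}$. It is always at least $-Cm^2$. Applying (10) with a small $\eta$ gives $\operatorname{err}(\ell^0)\ge cKm^2$.

*Part (a): lower bound for $\operatorname{err}^\star$.* Put $\lambda=p_0/2$ and $h=\lceil C_3\log n\rceil$ with $C_3$ large. By Chernoff's bound and Proposition 2, any two disjoint sets of size $h$ have edge density in $[\lambda,1-\lambda]$, except with probability

$$
(Cn)^{2h}\big(2e^{-p_0h^2/8}\big)^\nu\le n^{-2}.
$$

By averaging, the same then holds for larger sets. Call a node *typical* for a set $P$ if it has at least $\lambda|P|$ neighbors and at least $\lambda|P|$ non-neighbors in $P$. If $|P|\ge h$, all but at most $2h$ nodes outside $P$ are typical for $P$.

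With $c_4=1/(20\log(1/\lambda))$, set

$$
s=\lfloor\min(c_4\log K,\,m/3)\rfloor,\qquad t=\lfloor\min(c_4\log n,\,m/3)\rfloor,\qquad u=2s+2t+2\le5t.
$$

We claim that every set of at least $n/2$ nodes contains a switch with these properties:

- $|S_1^\pm|=s$, $|S_2^\pm|=t$ and $|S_3^\pm|=1$.
- The edges among these $u$ nodes are exactly those of the complete tripartite graph on $S_1^+,S_2^+,S_3^+$.
- No edge joins $R$ to $S_1^+\cup S_1^-$.

To construct it, order the $u$ positions with those of $S_1^\pm$ first. Take disjoint pools $P_1,\dots,P_u$ of size $\lceil\sqrt n\rceil$ and a further pool $P_0$ of size at least $n/4$. At step $j$, choose a node of $P_j$ that is typical for $P_0,P_{j+1},\dots,P_u$. Shrink each of $P_{j+1},\dots,P_u$ to the neighbors or non-neighbors of this node, as prescribed. If $j\le2s$, also shrink $P_0$ to its non-neighbors.

Every pool retains at least $\lambda^u\sqrt n\ge n^{1/4}>2h(u+1)$ nodes, so each choice is possible. At the end, $|P_0|\ge\lambda^{2s}n/4\ge K^{9/10}m/4\ge m$. Choosing $R\subseteq P_0$ proves the claim.

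In $V(\varsigma)$, the nodes of $S_1^-$ are isolated. Replacing them by $S_1^+$ creates $st$ edges to $S_2^+$ when $\varsigma_2=1$. Each has one shared partner if $\varsigma_3=1$ and none otherwise. The only other terms of $D$ that change belong to at most $s+t$ edges at $S_3^+$ and at most $s+t+1$ degrees. Therefore

$$
\Delta=\tau(1-\rho)st+O(t),
$$

and $|\Delta|\ge c\,st$ when $K_0$ and $m_0$ are large.

A switch uses at most $2m$ nodes, so we can find $\lfloor K/4\rfloor$ disjoint ones. Proposition 3 gives $\operatorname{err}^\star\ge cKst$. If $m\ge\log n$, then $st\ge c\log K\log n$. Otherwise $\log K\ge\frac12\log n>m/2$, and $st\ge cm^2$.

*Part (b).* Take $\lfloor K/4\rfloor$ disjoint pairs of true blocks. In each pair, let $R$ consist of $m-3$ fixed nodes of the first block, and let $S_1^-,S_2^-,S_3^-$ be its three other nodes. Let $S_l^+=\{h_l\}$ for three fixed nodes $h_1,h_2,h_3$ of the second block.

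If the first block is bipartite, an edge $ij$ of $X_R$ has $\sum_l1\{\varsigma_l=1\}X_{ih_l}X_{jh_l}$ shared partners in $V(\varsigma)$. The other edges and the degree terms contribute $O(m)$ to $D$. Hence

$$
\Delta=-\tau\sum_{ij\in X_R}\prod_{l=1}^3\big(\rho^{X_{ih_l}X_{jh_l}}-1\big)+O(m)=\tau(1-\rho)^3|X_{R'}|+O(m),
$$

where $R'$ is the set of common neighbors of $h_1,h_2,h_3$ in $R$.

By Proposition 1 and (6), up to total variation distance $Ce^{-cm}$, the first block is a bipartite Bernoulli graph on a random balanced bipartition. The set $R'$ is independent of this block, and it includes each node of $R$ independently with probability at least $p_0^3$. By Chernoff's bound, with probability at least $1-Ce^{-cm}$, the block is bipartite, $R'$ has at least $cm$ nodes on each side, and $|X_{R'}|\ge cm^2$.

These events are independent across pairs of blocks. By (10) and Proposition 3, $\operatorname{err}^\star\ge cKm^2$. ∎

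**Proof of Theorem 4.** As a function of $x$, the difference $\ell-\ell^0$ depends only on the $\sum_k\binom{n_k}2\le n\,m(z)/2$ within-block pairs. By [C.1] at $\theta$ and at $(\theta_1,0)$, changing one pair changes it by at most $2c_0m(z)\log n$. Its maximum and minimum thus differ by at most $c_0n\,m(z)^2\log n$. It is the log ratio of two probability mass functions, so its maximum is nonnegative and its minimum is nonpositive. This proves the upper bound.

For the converse, fix the edge parameters so that edge probabilities at $\theta_2=0$ are $1/4$ within blocks and $0.9$ between blocks. Give a block of size $v$ the additional statistic

$$
S(y)=-v\log n\,\Big(|y|-\tfrac14\tbinom v2\Big)_+,
$$

with a parameter in $[0,1]$ whose true value is $1$. Condition [C.1] is immediate.

Let $\mathbb E_0$ denote expectation at parameter $0$. The variance of $|y|$ under this law gives $|\mathbb E_0S|\le v^2\log n$. The mean of $S$ is nonpositive and nondecreasing in its parameter, so [C.2] holds. Jensen's inequality gives $-\log\mathbb E_0e^S\le v^2\log n$.

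Number the nodes so that the true blocks are intervals, and let $z\in\mathbb S$ group the nodes by residue modulo $K$. A node shares both its true block and its $z$-block with at most $\lceil m/K\rceil-1\le(m-1)/2$ others. So at least half of the pairs inside blocks of $z$ lie between true blocks. By Hoeffding's inequality, the blocks of $z$ contain at least $0.4K\binom m2$ edges with probability at least $1-e^{-cnm}$. On this event, for large $m$,

$$
\ell(\theta^\star,z)-\ell^0(\theta^\star,z)\le-0.15\,K\binom m2m\log n+Km^2\log n\le-\frac{nm^2\log n}{20}.\qquad∎
$$

**Proof of Corollary 1.** The first claim follows from Proposition 1, because total variation distance is subadditive over products. Let $d$ be the distance between the two joint laws of the memberships and the graph. Since $n_k$ is binomial,

$$
d\le C\sum_k\mathbb Ee^{-cn_k}\le C\sum_ke^{-(1-e^{-c})n\pi_k}.
$$

The quantity $\mathbb E|\bar{\mathcal L}/\mathcal L-1|$ is twice the distance between the marginal laws of the graph, so it is at most $2d$. By the triangle inequality, the expected distance between the posteriors is at most the sum of the joint and marginal distances. This is also at most $2d$. ∎
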